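\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Pj}{\bm{\Pi}}
\newcommand{\tP}{\widetilde{\bm{\Pi}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{The exact limit of block recovery for stochastic blockmodel graphs with four-wise independent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consistency proof of Sussman, Tang, Fishkind and Priebe for adjacency spectral clustering stops at $K\asymp n^{1/4}$ blocks on $n$ nodes. For convergence in probability, that proof needs only that any four edges are independent. We determine how far this hypothesis can take any method in the dense planted partition model. Consistent block assignment is possible if and only if $K=o(n^{1/3})$. With edge probabilities $p$ within blocks and $1/2$ between blocks, the minimax proportion of mis-assigned nodes converges to $\Psi(x)$, where $x=\lim K^3/((2p-1)^4n)$ and $\Psi$ interpolates $j/(j+1)$ linearly between integers. Adjacency spectral clustering reaches the threshold, but for $x\le1$ its worst-case error is at least twice the minimax error. Under $2r$-wise independence the threshold is $n^{(r-1)/(2r-1)}$, and the same risk curve holds up to a constant factor in $x$. The lower bounds hide several interchangeable partitions in one graph while keeping exact limited independence.
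\end{abstract}

\section{Background and Overview}

In a stochastic blockmodel \citep{holland}, the nodes of a graph fall into unobserved blocks that determine the edge probabilities. A standard way to estimate the blocks is to embed the nodes using the leading singular vectors of the adjacency matrix $\A$, and then to cluster by least squares. \citet{stfp} proved that this mis-assigns $O(\log n)$ of the $n$ nodes when the parameters are fixed. They observed that the number of blocks $K$ may grow, but that their argument fails at $K\asymp n^{1/4}$.

Their argument uses very little about the graph. Independence of the edges enters only through their Proposition~2, which adapts an idea of \citet{rohe} to bound $\|\A\A^T-\Q\Q^T\|_F$, where $\Q$ is the matrix of edge probabilities. The square of this norm is a polynomial of degree four in the edges, with mean $O(n^3)$. By Markov's inequality, their error bound therefore holds with probability tending to one whenever every \emph{four} edges are independent given the blocks. We ask how far a guarantee of this generality can be improved, by a better proof or by a better procedure.

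Later improvements assume full independence. They give perfect clustering for fixed parameters \citep{lyzinski}, consistency of spectral clustering for $K=o(\sqrt n)$ \citep{lei}, and recovery by maximum likelihood for $K$ up to order $n/\log n$ \citep{chenxu}.

We show that under four-wise independence the exponent $1/4$ improves to $1/3$, and that no procedure goes further, whatever its running time. When the between-block probability is $1/2$ we find the limiting minimax error exactly. For example, let the blocks be cliques and let $K\sim n^{1/3}$. In the worst case, the best procedure mis-assigns half of the nodes, while adjacency spectral clustering mis-assigns almost all of them. We also find the threshold for every even order of independence.

The closest earlier work is that of \citet{alon} on $k$-wise independent random graphs. They bound the spectrum by the trace method, and construct examples with polynomially large independent sets. \citet{doron} study spectral sparsification under limited independence, and \citet{benjamini} connect limited independence with the classical moment problem. Our construction is a form of quiet planting \citep{bandeira}. In that line, \citet{kothari} plant a $K$-coloring that low-degree polynomials cannot detect when $K\gg n^{2/3}$. We treat only fixed degrees, but we match moments exactly and reach the optimal order of $K$, which is below $\sqrt n$.

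Section~\ref{sec:model} gives the model and the procedure. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:ext} treats adjacency spectral clustering and some consequences, and Section~\ref{sec:disc} lists what remains open. The technical lemmas are proved in the appendices.

\section{Model and Embedding}\label{sec:model}

Graphs are undirected and loopless, with node set $[n]$. An \emph{array} is a family of random variables indexed by the unordered pairs $e=\{u,v\}$ of distinct nodes. For a labeling $\tau:[n]\to[K]$, let $\chi_e(\tau)=1$ if the ends of $e$ have different labels, and $\chi_e(\tau)=0$ otherwise. Let $\Pj_\tau$ be the orthogonal projection onto the vectors that are constant on each block of $\tau$.

\subsection{Blockmodels with Limited Independence}

Fix $q\in(0,1)$ and $p\in[0,1]$ with $p\ne q$. Let $\mathcal M_k$ be the set of laws of $(\tau,\A)$ such that
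\begin{itemize}
\item $\tau$ is uniform on $[K]^n$;
\item given $\tau$, any $k$ of the variables $\A_e$ are independent, and $\A_e$ is Bernoulli with parameter $p+(q-p)\chi_e(\tau)$.
\end{itemize}
Thus $p$ is the edge probability within blocks and $q$ is the edge probability between blocks. The block probability matrix has rank $K$.

\subsection{Embedding and Clustering Criterion}

Let $\widetilde{\mathbf U}\in\mathbb R^{n\times K}$ hold $K$ leading singular vectors of $\A$, and put $\tP=\widetilde{\mathbf U}\widetilde{\mathbf U}^T$. \emph{Adjacency spectral clustering}, as in Theorem~12 of \citet{stfp}, returns a least squares clustering of the rows of $\widetilde{\mathbf U}$. That is, it minimizes
\begin{equation}\label{eq:crit}
\|(\I-\Pj_{\tau'})\widetilde{\mathbf U}\|_F^2=K-\tr(\Pj_{\tau'}\tP)
\end{equation}
over labelings $\tau':[n]\to[K]$.

\subsection{Risk}

The proportion of mis-assigned nodes is
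\[
\err(\hat\tau,\tau)=\min_{\pi\in\mathcal S_K}\frac1n\,|\{u:\tau(u)\ne\pi(\hat\tau(u))\}|,
\]
where $\mathcal S_K$ is the set of permutations of $[K]$. The minimax risk is
\[
R_k=\inf_{\hat\tau}\sup_{\mathcal M_k}\E\err(\hat\tau,\tau).
\]
The estimator may be randomized and may depend on $p,q,K$ and $k$. We write $R_k^{\rm ASE}$ for the supremum when $\hat\tau$ is adjacency spectral clustering.

\section{Main Results}\label{sec:main}

\subsection{Notation}\label{sec:not}

Fix $r\ge2$ and $k=2r$. Let $K=K_n\to\infty$ with $K=o(n)$. Put
\[
s=\frac nK,\qquad \theta=(p-q)s,\qquad \sigma=\sqrt{q(1-q)},\qquad \W=\A-\E[\A\mid\tau].
\]
We assume that
\begin{equation}\label{eq:x}
\frac{\sigma^{2r}n^{r+1}}{K\theta^{2r}}
=\Big(\frac{\sigma}{p-q}\Big)^{2r}\frac{K^{2r-1}}{n^{r-1}}\longrightarrow x\in[0,\infty].
\end{equation}
Define $\Psi(j)=j/(j+1)$ for $j=0,1,2,\dots$, extend $\Psi$ linearly between consecutive integers, and set $\Psi(\infty)=1$. This function is concave and increasing.

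If $x<\infty$, then $s/\sqrt n\to\infty$. By Chernoff's bound, all block sizes are then within $s^{2/3}$ of $s$, outside an event of probability at most $2K\exp(-s^{1/3}/3)$. That event contributes negligibly to every expectation below, and we disregard it. Error terms are uniform over $\mathcal M_k$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Under the conditions of Section~\ref{sec:not}, there is a constant $c_0=c_0(r,q)>0$ such that
\[
\Psi(c_0x)\le\liminf_{n\to\infty}R_{2r}\le\limsup_{n\to\infty}R_{2r}\le\Psi(x).
\]
For $r=2$ and $q=1/2$ one may take $c_0=1$, so that
\[
R_4\longrightarrow\Psi(x),\qquad x=\lim\frac{K^3}{(2p-1)^4\,n}.
\]
\end{theorem}

By passing to subsequences, we see that $R_{2r}\to0$ if and only if $K=o(n^{(r-1)/(2r-1)})$. If $K/n^{(r-1)/(2r-1)}\to\infty$, then $R_{2r}\to1$.

The number $x$ counts the false partitions that the noise can contain. Each one needs about $K$ eigenvalues of $\W$ near $\theta$, and limited independence leaves room for $xK$ such eigenvalues on average. With $j$ false partitions that look exactly like the true one, the best error is $j/(j+1)$. We first prove that nothing worse can happen, and then construct the false partitions.

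The upper bound uses three lemmas, proved in Appendix~\ref{app:tech}. Each assumes $x<\infty$, and $\eps\in(0,1)$ is fixed.

\begin{lemma}\label{lem:budget}
Under $\mathcal M_{2r}$,
\begin{equation}\label{eq:budget}
\E\sum_i\big(|\lambda_i(\W)|-2\sigma\sqrt n\big)_+^{2r}\le(1+o(1))\sigma^{2r}n^{r+1}.
\end{equation}
Let $\F$ be the spectral projection of $\A$ for $\{|\lambda|\ge(1-\eps)|\theta|\}$, and let $D$ be its rank. Then $\E(D-K)_+\le((1-\eps)^{-2r}x+o(1))K$.
\end{lemma}

\begin{lemma}\label{lem:eig}
Let $\F_0$ be the spectral projection of $\A$ for $\{|\lambda-\theta|\le\eps|\theta|\}$. Under $\mathcal M_2$, we have $\E\|(\I-\F_0)\Pj_\tau\|_F^2=o(K)$. This remains true if the between-block probability is $q+o(1)$.
\end{lemma}

The third lemma says that two plausible blocks are either almost equal or almost disjoint.

\begin{lemma}\label{lem:dich}
Suppose that $(\tau,\A)$ and $(\tau',\A)$ both have laws in $\mathcal M_4$. Let $B$ and $B'$ be the blocks of an independent uniform node under $\tau$ and $\tau'$. Then the distance from $|B\cap B'|/s$ to $\{0,1\}$ tends to zero in probability.
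\end{lemma}

For the lower bound we need arrays with prescribed joint cumulants. Let $m$ be a function on sets of pairs with $m(\emptyset)=1$. Define $\kappa_m(S)$ as the coefficient of $\prod_{e\in S}z_e$ in
\[
\log\sum_{T\subseteq S}m(T)\prod_{e\in T}z_e .
\]
If $m(T)=\E\prod_{e\in T}Z_e$, this is the joint cumulant of $(Z_e)_{e\in S}$, written $\kappa_Z(S)$. Moments and cumulants determine each other, and cumulants add over independent arrays. Also $\kappa_m(S)=0$ if $m$ factorizes over a splitting of $S$ into two nonempty parts.

A \emph{pattern} is a simple graph with no isolated vertices and with between $2$ and $k$ edges. We identify a set of pairs with the graph it spans. Let $\nu(H)$ be the number of vertices of a pattern $H$. Let $c(H)=0$ if $H$ is disconnected, $c(H)=1$ if it is connected with a cut vertex, and $c(H)=2$ otherwise. Put
\[
\omega(H)=n^{(c(H)-\nu(H))/2}.
\]

\begin{lemma}\label{lem:real}
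There is $\delta=\delta(k)>0$ such that the following holds for large $n$. Assign to each isomorphism class of patterns a number $g_H$ with $|g_H|\le\delta\,\omega(H)$. Then there is an array $Z$ with $|Z_e|\le1$ and $\E Z_e=0$ such that $\kappa_Z(S)=g_H$ whenever $S\cong H$.
\end{lemma}

This is proved in Appendix~\ref{app:real}. The exact constant requires one more array, which is extremal for the four-cycle and is built in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:paley}
There are $n'=(1+o(1))n$ and an array $\Gamma$ with $|\Gamma_e|\le1$ such that, for $1\le|S|\le4$, the moment $\E\prod_{e\in S}\Gamma_e$ is $-1/n'$ if $S$ is a four-cycle and zero otherwise.
\end{lemma}

The next proposition is the heart of the construction. It cancels every trace that $j$ random partitions leave on sets of at most $k$ edges.

\begin{proposition}\label{prop:plant}
There is $c_0=c_0(r,q)>0$, with $c_0(2,1/2)=1$, for which the following holds. Let $0<y<c_0x$, and let $j$ be a random variable on $\{\lfloor y\rfloor,\lceil y\rceil\}$ with mean $y$. For large $n$ there is an array $Y$, jointly distributed with $j$, with these properties. If $\tau_1,\tau_2,\dots$ are independent uniform labelings, independent of $(j,Y)$, and
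\[
V_e=Y_e\prod_{i=1}^j\frac{\chi_e(\tau_i)}{1-1/K},
\]
then
\begin{enumerate}
\item[(i)] $p+(q-p)V_e\in[0,1]$ for every $e$;
\item[(ii)] $\E\prod_{e\in S}V_e=1$ whenever $|S|\le k$;
\item[(iii)] given $j$, the $Y_e$ have mean one and are uncorrelated.
\end{enumerate}
\end{proposition}

\begin{proof}
For $|S|\le k$ let $t(S)=\E\prod_{e\in S}\big(\chi_e(\tau_1)/(1-1/K)\big)$. Then $t=1+O(1/K)$. By symmetry among the labels, $t$ is multiplicative over sets of pairs sharing at most one node. In particular $t=1$ on forests. For a cycle $C$ of length $2r$, the chromatic polynomial gives $t(C)=1+(K-1)^{1-2r}$.

For each value of $j$ we construct $Y$ with conditional moments
\[
m(S)=\begin{cases}1/\E[t(C)^j]&\text{if $S$ is a $2r$-cycle},\\ t(S)^{-j}&\text{otherwise},\end{cases}
\]
where the expectation is over $j$. These moments give (ii) and (iii). There are three kinds of pattern $S$ to consider.

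First, if $c(S)\le1$, then $m$ factorizes and $\kappa_m(S)=0$.

Second, if $S$ is a $2r$-cycle, then its proper subsets are forests. Hence, by Eqn.~\ref{eq:x},
\begin{equation}\label{eq:top}
\begin{split}
\kappa_m(S)=m(S)-1&=-(y+o(1))K^{1-2r}\\
&=-\Big(\frac yx+o(1)\Big)\Big(\frac{\sigma}{p-q}\Big)^{2r}\omega(S).
\end{split}
\end{equation}

Third, every remaining $S$ has $c(S)=2$ and $\nu(S)\le2r-1$. We claim that
\begin{equation}\label{eq:rest}
\kappa_m(S)=O(K^{1-\nu(S)})=o(\omega(S)).
\end{equation}
Let $\rk T$ be the number of edges in a spanning forest of $T$. It is subadditive under unions. Call a set function $g$ \emph{regular} if $g(T)=\sum_{T'\subseteq T}\hat g(T')$ with $\hat g(T')=O(K^{-\rk T'})$. Sums of regular functions are regular. So are products, because $\widehat{gh}(T)=\sum_{T_1\cup T_2=T}\hat g(T_1)\hat h(T_2)$. Any function that is $O(K^{-k})$ is regular. The function $t$ is regular, since
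\[
\hat t(T)=(1-1/K)^{-|T|}\sum_{T'\subseteq T}(-1)^{|T'|}K^{-|T\setminus T'|-\rk T'}.
\]
By Taylor's theorem, $t^{-j}$ is a fixed polynomial in $t$ plus $O(K^{-k})$. So $m$ is regular on the subsets of $S$. Modulo the squares $z_e^2$, the generating functions of $m$ and $\hat m$ differ by the factor $\prod_e(1+z_e)$. Thus $\kappa_m(S)=\kappa_{\hat m}(S)$. The latter is a linear combination of products of $\hat m$ over partitions of $S$, so it is $O(K^{-\rk S})$. This is the first equality in Eqn.~\ref{eq:rest}. For the second, $x>0$ gives $K=\Omega(n^{(r-1)/(2r-1)})$, and $(\nu-2)/(2\nu-2)<(r-1)/(2r-1)$ for $3\le\nu<2r$.

In general, put $b=\min(q,1-q)/2$ and $c_0=\delta(b/\sigma)^{2r}$. By Eqns.~\ref{eq:top} and \ref{eq:rest}, Lemma~\ref{lem:real} supplies $Z$ such that $Y=1+bZ/|p-q|$ has the required cumulants.

For $r=2$, $q=1/2$ and $y<x$, take instead
\[
Y=1+\frac{a_n\Gamma+bZ}{2|p-q|},\qquad b=\frac{1-(y/x)^{1/4}}2,
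\]
with $\Gamma$ and $Z$ independent. Choose $a_n\ge0$ so that the $\Gamma$ term has exactly the cumulant in Eqn.~\ref{eq:top}. Then $a_n\to(y/x)^{1/4}$. Its other cumulants vanish, and Lemma~\ref{lem:real} supplies $Z$ with the remaining ones.

In both cases $q+(q-p)(Y_e-1)$ stays in a compact subinterval of $(0,1)$. The quantity in (i) is either $p$ or within $O(1/K)$ of this one, so (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} We may assume $x>0$. Take $0<y<c_0x$ and the array $V$ of Proposition~\ref{prop:plant}. Let $\tau=\tau_0$ be a further independent uniform labeling. Given all these variables, draw the edges independently with probabilities
\begin{equation}\label{eq:model}
p+(q-p)\chi_e(\tau)V_e.
\end{equation}
By (ii), for $|S|\le k$,
\[
\E\Big[\prod_{e\in S}(\A_e-p)\Bigm|\tau\Big]=\prod_{e\in S}(q-p)\chi_e(\tau).
\]
These moments determine the joint law of any $k$ edges. Hence the law of $(\tau,\A)$ is in $\mathcal M_k$.

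Given $j$, Eqn.~\ref{eq:model} is symmetric in $\tau_0,\dots,\tau_j$. So any estimator $\hat\tau$ has the same expected error against each of them. Let $\Omega_i$ be the set on which $\hat\tau$ agrees with $\tau_i$ after the best relabeling. For $i\ne i'$, the labelings $\tau_i$ and $\tau_{i'}$ agree up to relabeling on $\Omega_i\cap\Omega_{i'}$. Let $n_{ab}$ count the nodes to which they give the labels $a$ and $b$. By Cauchy--Schwarz,
\[
\E|\Omega_i\cap\Omega_{i'}|\le\Big(K\,\E\sum_{a,b}n_{ab}^2\Big)^{1/2}\le(Kn+n^2/K)^{1/2}=o(n).
\]
Therefore $\E[\sum_i|\Omega_i|\mid j]\le n+o(n)$, and
\[
\E\err(\hat\tau,\tau)\ge\E\frac j{j+1}-o(1)=\Psi(y)-o(1).
\]
Now let $y\uparrow c_0x$.

\emph{Upper bound.} We may assume $x<\infty$. Both $\mathcal M_k$ and the set of randomized estimators are polytopes, and the risk is bilinear. By the minimax theorem, it suffices to find a good estimator for each known law in $\mathcal M_k$. We use a draw from the posterior.

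Fix an integer $M\ge2$. Let $\tau_1=\tau$, and given $\A$ draw $\tau_2,\dots,\tau_M$ independently from the posterior. These $M$ labelings are exchangeable, and each $(\tau_i,\A)$ has the given law. Let $u$ be an independent uniform node, and let $B_i$ be its block under $\tau_i$. Write $i\sim i'$ if $|B_i\cap B_{i'}|>2s/3$. By Lemma~\ref{lem:dich}, with probability $1-o(1)$ this is an equivalence relation, and inequivalent blocks share $o(s)$ nodes. Let $L$ be the number of classes on that event, and let $L=1$ otherwise.

Take $\F$ and $D$ from Lemma~\ref{lem:budget}. Averaging over $u$ and using Lemma~\ref{lem:eig},
\[
\E\big((\I-\F)\mathbf 1_{B_i}\big)_u^2\le\frac{2s}n\,\E\|(\I-\F)\Pj_{\tau_i}\|_F^2=o(1).
\]
Let $z$ be the sum of the vectors $\mathbf 1_{B_i}$ over one index from each class. With probability $1-o(1)$ we have $(\F z)_u=L+o(1)$ and $\|z\|^2=(L+o(1))s$. Since $(\F z)_u^2\le\F_{uu}\|z\|^2$, it follows that $L\le s\F_{uu}+o(1)$ on this event. Thus $\E L\le\E D/K+o(1)$. Applying Lemma~\ref{lem:budget} and letting $\eps\downarrow0$ gives
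\[
\limsup\E(L-1)\le x.
\]

An equivalence relation on $[M]$ with $L$ classes contains at least $M^2/L$ ordered pairs. By exchangeability and the concavity of $\Psi$,
\[
\PP[1\not\sim2]\le\E\Psi(L-1)+\frac1M+o(1)\le\Psi(x)+\frac1M+o(1).
\]
Finally, the pairs consisting of a block of $\tau_1$ and a block of $\tau_2$ that share more than $2s/3$ nodes form a partial matching. Extending it to a permutation shows that $\E\err(\tau_2,\tau_1)\le\PP[1\not\sim2]+o(1)$. Let $M\to\infty$.
\end{proof}

\section{Extensions}\label{sec:ext}

Adjacency spectral clustering has the optimal threshold and the optimal order of risk, but not the optimal constant.

\begin{theorem}\label{thm:ase}
Under the conditions of Section~\ref{sec:not}, $\limsup R^{\rm ASE}_{2r}\le8x$. If $r=2$, $q=1/2$ and $x\le1$, then
\[
\liminf R^{\rm ASE}_4\ge x=2\lim R_4 .
\]
\end{theorem}

The proof uses a comparison of the kind studied by \citet{meila}, which we prove in Appendix~\ref{app:tech}.

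\begin{lemma}\label{lem:ov}
Suppose that all blocks of $\tau$ have size $(1+o(1))s$. For any $\hat\tau:[n]\to[K]$, put $\ov=\tr(\Pj_{\hat\tau}\Pj_\tau)/K$. Then
\[
\ov^2-o(1)\le1-\err(\hat\tau,\tau)\le\sqrt{\ov}+o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ase}]
Assume $x<\infty$, and put $\zeta=\|(\I-\tP)\Pj_\tau\|_F^2=K-\tr(\Pj_\tau\tP)$. The ranges of $\tP$ and $\F$ are nested, so $\zeta\le\|(\I-\F)\Pj_\tau\|_F^2+(D-K)_+$. Lemmas~\ref{lem:budget} and \ref{lem:eig} give $\limsup\E\zeta/K\le x$. Since $\hat\tau$ minimizes Eqn.~\ref{eq:crit},
\[
\|(\I-\Pj_{\hat\tau})\Pj_\tau\|_F\le\|(\I-\Pj_{\hat\tau})\tP\|_F+\sqrt\zeta\le2\sqrt\zeta .
\]
Hence $1-\ov\le4\zeta/K$, and Lemma~\ref{lem:ov} gives the first claim.

For the second claim we plant one false partition with slightly larger blocks. Let $0<x\le1$ and let $\eps$ be small. Apply Proposition~\ref{prop:plant} with $K'=\lfloor(1-\eps)K\rfloor$ in place of $K$, and with $y=(1-\eps)^4x$. Then $j$ is Bernoulli with parameter $y$. Define $\A$ by Eqn.~\ref{eq:model}, where $\tau$ still has $K$ labels. As before, the law of $(\tau,\A)$ is in $\mathcal M_4$.

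Let $\F'$ be the spectral projection of $\A$ for $\{|\lambda|>(1+\eps/2)|\theta|\}$, and let $D'$ be its rank. Lemma~\ref{lem:eig} gives $\E\tr(\F'\Pj_\tau)=o(K)$ and $\E(D-D')\ge K-o(K)$. Write $\E_1$ for expectation given $j=1$. By Lemma~\ref{lem:budget},
\[
\E_1D'\le\E D'/y\le((1-\eps)^{-8}+o(1))K.
\]
Given $j=1$, the pair $(\tau_1,\A)$ is a pairwise independent blockmodel with $K'$ blocks and edge probabilities $p$ and $q+O(1/K)$. This follows from (iii) and the pairwise independence of the $\chi_e(\tau)$. As $n/K'\ge(1+\eps)s$, Lemma~\ref{lem:eig} with $\eps/4$ in place of $\eps$ gives $\E_1[K'-\tr(\F'\Pj_{\tau_1})]=o(K)$. In particular $\E_1(K'-D')_+=o(K)$, and so $\E_1|D'-K|=O(\eps K)$.

The ranges of $\F'$ and $\tP$ are nested. Replacing $\F'$ by $\tP$ therefore changes each of these traces by at most $|D'-K|$, so
\[
\E_1\tr(\tP\Pj_\tau)=O(\eps K),\qquad\E_1[K-\tr(\tP\Pj_{\tau_1})]=O(\eps K).
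\]
Since $\tau_1$ is a candidate in Eqn.~\ref{eq:crit},
\begin{align*}
K\ov&\le2\|\Pj_{\hat\tau}(\I-\tP)\|_F^2+2\|\tP\Pj_\tau\|_F^2\\
&\le2[K-\tr(\tP\Pj_{\tau_1})]+2\tr(\tP\Pj_\tau).
\end{align*}
Thus $\E_1\ov=O(\eps)$. By Lemma~\ref{lem:ov}, the risk is at least $y(1-O(\sqrt\eps))$ for large $n$. Let $\eps\downarrow0$.
\end{proof}

The same tools determine how few colors a $k$-wise independent graph can need. For $k=4$ the answer is $(1+o(1))n^{1/3}$.

\begin{corollary}
Let $K^{2r-1}/n^{r-1}\to x\in(0,\infty)$. A graph with $2r$-wise independent edges of probability $1/2$ is $K$-colorable with probability at most $x+o(1)$. If $c_0(r,1/2)\,x>1$, then for large $n$ some such graph is always $K$-colorable.
\end{corollary}

\begin{proof}
For existence, apply Proposition~\ref{prop:plant} with $p=0$, $q=1/2$ and $y=1$, and use the edge probabilities $V_e/2$. Then $\tau_1$ is a proper coloring.

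Conversely, let $\W=\A-\E\A$ and $g(t)=(|t|-\sqrt n)_+^{2r}$. The proof of Eqn.~\ref{eq:budget} applies to $\W$, with $\sigma=1/2$. A $K$-colorable graph has a proper coloring with $K$ nonempty classes. Their normalized indicators $z_i$ satisfy $z_i^T\W z_i=-(n_i-1)/2$, where $n_i$ is the class size. Since $g$ is even, convex and nonnegative,
\[
\tr g(\W)\ge\sum_ig(z_i^T\W z_i)\ge Kg((s-1)/2)=(1-o(1))K(s/2)^{2r}.
\]
Markov's inequality completes the proof.
\end{proof}

We have worked with expected errors. The ``almost always'' conclusion of \citet{stfp} is unattainable under four-wise independence, even with two blocks.

\begin{corollary}
Let $K=2$, $p=2/3$ and $q=1/3$. There are laws in $\mathcal M_4$ such that, if the graphs are drawn independently for different $n$, any sequence of estimators has $\err\ge1/5$ infinitely often with probability one.
\end{corollary}

\begin{proof}
Code $\tau$ by signs $y_u$, and let $z_u$ be further independent uniform signs. Let $\xi$ equal $1$ or $-1$ with probability $1/(2n')$ each, and $0$ otherwise. With $y,z,\xi,\Gamma$ independent, use the edge probabilities
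\[
\tfrac12+\tfrac16(y_uy_v+\xi z_uz_v+\Gamma_{uv}).
\]
On nonempty sets of at most four pairs, the array $\xi z_uz_v$ has moment $1/n'$ for four-cycles and zero otherwise. This cancels against $\Gamma$, so the law is in $\mathcal M_4$. Given $\xi=1$, the model is symmetric in $y$ and $z$, and $\err(y,z)\to1/2$ in probability. By the triangle inequality, every estimator has $\PP[\err\ge1/5]\ge(1/4-o(1))/n$. The second Borel--Cantelli lemma applies.
\end{proof}

\section{Discussion}\label{sec:disc}

Beyond $K\asymp n^{1/4}$, four-wise independence no longer yields the spectral gap on which the proof of \citet{stfp} rests. Clustering survives because it tolerates $o(K)$ spurious eigenvalues. At $K\asymp n^{1/3}$ the noise can hold a whole second partition, and no procedure can tell which is the true one. As $r$ grows, the exponent $(r-1)/(2r-1)$ increases to $1/2$. Hence no fixed order of independence gives the full range $K=o(\sqrt n)$ of \citet{lei}.

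Several questions remain. We proved $c_0=1$ only for $r=2$ and $q=1/2$. Other cases would need an analogue of Lemma~\ref{lem:paley} that is extremal for the $2r$-cycle at density $q$. The estimator attaining $\Psi(x)$ comes from the minimax theorem, and we do not know an efficient one. The constant for adjacency spectral clustering is determined only within the bounds of Theorem~\ref{thm:ase}. We have not treated odd orders of independence, directed graphs or sparse graphs.

\appendix
\section{Proofs of Technical Lemmas}\label{app:tech}

Write $\A=\Q-p\I+\W$, where $\Q=q\mathbf 1\mathbf 1^T+(p-q)\sum_B\mathbf 1_B\mathbf 1_B^T$ and the sum is over the blocks of $\tau$. The rank of $\Q$ is at most $K$.

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
For $l\le2r$, expand $\E\tr\W^l$ over closed walks. Each walk involves at most $2r$ pairs, so it contributes zero if some pair is used exactly once. As in the proof of Wigner's theorem \citep[\S2.1]{agz}, only walks that traverse a tree twice contribute at order $n^{1+l/2}$. Each of these contributes $\sigma^l+O(1/K)$. So the first $2r$ moments of the expected spectral distribution of $\W/(\sigma\sqrt n)$ converge to those of the semicircle law.

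Define the monic polynomial $U_r$ by $U_r(2\cos\phi)=\sin((r+1)\phi)/\sin\phi$. Its square has integral one under the semicircle law. Its zeros lie in $(-2,2)$, so $U_r(t)^2\ge(|t|-2)_+^{2r}$. This proves Eqn.~\ref{eq:budget}.

By Weyl's inequality for singular values, at least $(D-K)_+$ eigenvalues of $\W$ have modulus at least $(1-\eps)|\theta|-1$. Since $\sqrt n=o(|\theta|)$, the second claim follows from Eqns.~\ref{eq:x} and \ref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $\Pj^\circ=\Pj_\tau-\mathbf 1\mathbf 1^T/n$. The block sizes are $(1+o(1))s$, so $\|(\Q-p\I-\theta\I)\Pj^\circ\|=o(s)$. Pairwise independence gives $\E\|\W\Pj_\tau\|_F^2\le nK=o(s^2K)$. Hence
\[
\E\|(\I-\F_0)\Pj_\tau\|_F^2\le1+\frac{\E\|(\A-\theta\I)\Pj^\circ\|_F^2}{\eps^2\theta^2}=o(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
We apply the idea of Proposition~2 of \citet{stfp} to a single block. Let $\W_B$ consist of the rows of $\W$ indexed by $B$. The diagonal entries of $\W_B\W_B^T$ are at most $n$. Given $\tau$, each off-diagonal entry has second moment at most $n$, by four-wise independence. Bounding the off-diagonal part by its Frobenius norm,
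\[
\E\|\W_B\|^2\le n+2s\sqrt n=o(s^2).
\]
The same holds for $\W'_{B'}$, where $\W'=\A-\E[\A\mid\tau']$. On the rectangle $(B\cap B')\times(B\setminus B')$, every entry of $\W'-\W$ equals $p-q$. Therefore
\[
|p-q|\sqrt{|B\cap B'|\,|B\setminus B'|}\le\|\W_B\|+\|\W'_{B'}\|.
\]
The right side is $o(s)$ in probability, and $|B|=(1+o(1))s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paley}]
By the prime number theorem for arithmetic progressions, there is $N\ge n$ with $N=(1+o(1))n$ such that $N-1$ is a prime congruent to $1$ modulo $4$. \citet{paley} gives a symmetric $N\times N$ matrix $\mathbf C$ with zero diagonal, off-diagonal entries $\pm1$, and $\mathbf C^2=(N-1)\I$. Set
\[
\Gamma_{uv}=\xi_0\xi_u\xi_v\mathbf C_{\phi(u)\phi(v)},
\]
where $\xi_0,\dots,\xi_n$ are independent uniform signs and $\phi:[n]\to[N]$ is an independent uniform injection. The signs make the moment of $S$ vanish unless $|S|$ and all degrees in $S$ are even. This leaves only four-cycles.

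Now $\tr\mathbf C^4=N(N-1)^2$, and the closed walks with a repeated vertex contribute $2N(N-1)^2-N(N-1)$. So the walks on four distinct vertices contribute $-N(N-1)(N-2)$, and their average is $-1/(N-3)$. Take $n'=N-3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ov}]
Let $\hat n_a$ and $n_i$ be the sizes of the nonempty blocks of $\hat\tau$ and $\tau$, and let $n_{ai}$ be the sizes of their intersections. Put $\alpha_{ai}=n_{ai}/\hat n_a$ and $\beta_{ai}=n_{ai}/n_i$. Then $\sum\alpha_{ai}\beta_{ai}=K\ov$ and $\sum\alpha_{ai}\le K$.

The matrix $(\alpha_{ai}\beta_{ai})$ is doubly substochastic, so it is a convex combination of partial permutation matrices. Hence along some matching the sum of the $\beta_{ai}$ is at least $\sum\alpha_{ai}\beta_{ai}^2$. By Cauchy--Schwarz this is at least $K\ov^2$, which gives the lower bound. Along any matching, Cauchy--Schwarz also gives $\sum n_{ai}\le(K\ov)^{1/2}(n\max_in_i)^{1/2}$, which is the upper bound.
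\end{proof}

\section{Arrays with Prescribed Cumulants}\label{app:real}

We prove Lemma~\ref{lem:real}. For each pattern $H$ we build a polynomial in Gaussian variables that changes the cumulant of $H$ to first order, and the other cumulants only to second order. We then make the array bounded and apply a fixed point theorem. Constants depend only on $k$.

We use two standard facts about centered jointly Gaussian variables. First, all $L^a$ norms with $1\le a<\infty$ are equivalent on polynomials of bounded degree, with constants independent of the number of variables \citep[Ch.~5]{janson}. Second, the joint cumulant of several products of such variables is given by the \emph{diagram formula} \citep[Ch.~7]{peccati}. It is the sum, over those pairings of the factors that connect all the products, of the product of the paired covariances.

\subsection{An Inequality for Matchings}

A connected loopless multigraph with at least three vertices and no cut vertex has an edge such that deleting both of its ends leaves a connected graph. We call such an edge \emph{removable}. To see that one exists, choose an edge $ij$ and a component $C$ of the graph without $i,j$ so that $|C|$ is maximal. If there were another component $C'$, then both $i$ and $j$ would have neighbors in both components. For a neighbor $i'\in C'$ of $i$, deleting $i,i'$ would leave $C\cup\{j\}$ connected, contradicting maximality.

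The next proof counts two-colored cycles by Euler's formula, a device familiar from random tensor models \citep{gurau}.

\begin{lemma}\label{lem:match}
Attach to each edge $f$ of a pattern $H$ a perfect matching $\mu_f$ of one set of $2h$ points. For a nonempty set $X$ of edges, let $\beta(X)$ be $h$ minus the number of components of $\bigcup_{f\in X}\mu_f$. Let $E$ be the edge set of $H$, and let $E_i$ be the set of edges at the vertex $i$. Then
\[
\sum_i\beta(E_i)\ge c(H)\beta(E).
\]
\end{lemma}

\begin{proof}
We have $\beta\ge0$, which settles the case $c(H)=0$. Submodularity of the rank of a graph gives
\begin{equation}\label{eq:sub}
\beta(X\cup Y)+\beta(X\cap Y)\le\beta(X)+\beta(Y)\quad\text{if }X\cap Y\ne\emptyset.
\end{equation}
For $c(H)=1$, order the vertices so that each after the first has an earlier neighbor, and apply Eqn.~\ref{eq:sub} repeatedly.

For $c(H)=2$ we first show that, for nonempty $X,Y,Z$,
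\begin{equation}\label{eq:tri}
\beta(X\cup Y)+\beta(X\cup Z)+\beta(Y\cup Z)\ge2\beta(X\cup Y\cup Z).
\end{equation}
Start with one matching from each set. Together they form a three-edge-colored cubic multigraph with $2h$ vertices and $3h$ edges. Gluing a disc to every two-colored cycle turns each component into a closed surface, whose Euler characteristic is at most two. So the number of two-colored cycles is at most $h$ plus twice the number of components. This is Eqn.~\ref{eq:tri} for three matchings. Now add the remaining matched pairs one at a time. A pair that merges two components of the triple union also merges components in two of the double unions. Thus the inequality persists.

We prove $\sum_i\beta(E_i)\ge2\beta(E)$ for all connected loopless multigraphs without a cut vertex, by induction on the number of vertices. With two vertices there is equality. Otherwise take a removable edge $ij$. Let $Z$ be the set of edges joining $i$ and $j$, and put $X=E_i\setminus Z$ and $Y=E_j\setminus Z$. Both are nonempty. By Eqns.~\ref{eq:tri} and \ref{eq:sub},
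\begin{align*}
\beta(E_i)+\beta(E_j)&\ge\beta(X\cup Y)+2[\beta(X\cup Y\cup Z)-\beta(X\cup Y)]\\
&\ge\beta(X\cup Y)+2[\beta(E)-\beta(E\setminus Z)].
\end{align*}
Deleting $Z$ and merging $i$ with $j$ gives a smaller connected multigraph without a cut vertex. By induction, $\beta(X\cup Y)+\sum_{l\ne i,j}\beta(E_l)\ge2\beta(E\setminus Z)$. Adding the two inequalities completes the proof.
\end{proof}

\subsection{One Array for Each Pattern}

Fix a pattern $H$, orient its edges, and choose a root edge $f_0$. If $c(H)=2$, choose $f_0$ to be removable. For the edges $f\ne f_0$, take independent $n\times n$ matrices $\mathbf G^f$ with independent standard Gaussian entries. For an injection $\phi$ of the vertices of $H$ into $[n]$ and an edge $f=(i,i')$, write $G^f_\phi=\mathbf G^f_{\phi(i)\phi(i')}$ and $\phi(f)=\{\phi(i),\phi(i')\}$. For $e=\{u,v\}$ define
\[
N^H_e=\sum_{f\ne f_0}(\mathbf G^f_{uv}+\mathbf G^f_{vu}),\qquad
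\Phi^H_e=\omega(H)\sum_{\phi:\,\phi(f_0)=e}\ \prod_{f\ne f_0}G^f_\phi .
\]
Both are centered. Two terms of $\Phi^H_e$ are orthogonal unless their injections agree outside the ends of $f_0$. Hence
\begin{equation}\label{eq:var}
\E(\Phi^H_e)^2\le4\omega(H)^2n^{\nu(H)-2}=4n^{c(H)-2}.
\end{equation}

\begin{lemma}\label{lem:gadget}
For $|b|\le1$ and every set $S$ of between $2$ and $k$ pairs,
\[
\kappa_{N^H+b\Phi^H}(S)=\big(b\,|\mathrm{Aut}\,H|\,1\{S\cong H\}+O(b^2)\big)\,\omega(S).
\]
\end{lemma}

\begin{proof}
By multilinearity the cumulant is $\sum_{T\subseteq S}b^{|T|}\kappa_T$, where $\kappa_T$ uses $\Phi^H_e$ for $e\in T$ and $N^H_e$ for $e\notin T$. The $N^H_e$ are independent, so $\kappa_\emptyset=0$. If $|T|=1$, the diagram formula must pair the factors $G^f_\phi$ bijectively with the remaining $N^H_e$. This forces $\phi$ to be an isomorphism from $H$ to $S$, and gives the linear term. It remains to prove $\kappa_T=O(\omega(S))$ when $m=|T|\ge2$.

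Expand each $\Phi^H_t$, for $t\in T$, over injections $\phi_t$. Fix one of the boundedly many connected pairings, and suppose that its contribution is nonzero. A factor $G^f_{\phi_t}$ is paired in one of two ways.
\begin{itemize}
\item It is paired with $G^f_{\phi_{t'}}$. Then $\phi_t$ and $\phi_{t'}$ agree on both ends of $f$. These pairs form a partial matching $\mu_f$ of $T$.
\item It is paired with some $N^H_e$. Then $\phi_t(f)=e$, and we call $(t,f)$ \emph{free with label $e$}.
\end{itemize}
Also set $\mu_{f_0}=\emptyset$, and call $(t,f_0)$ free with label $t$. Every element of $S$ is then the label of exactly one free pair. Since the pairing is connected, $\bigcup_f\mu_f$ connects $T$.

A \emph{cell} is a vertex $i$ of $H$ together with a component of $T$ under $\bigcup_{f\ni i}\mu_f$. The node $\phi_t(i)$ is the same for all $t$ in this component, and we call it the value of the cell. The cell \emph{touches} the labels of the free pairs $(t,f)$ with $t$ in the component and $f\ni i$. Its value is an end of each label that it touches. If $a$ cells touch nothing, there are $O(n^a)$ choices for the injections. So the pairing contributes $O(n^a\omega(H)^m)$.

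Split $S$ into nonempty sets $S_1,S_2$ sharing at most $c(S)$ nodes. When $c(S)=2$, take $S_1$ to be a single pair. Each unshared node of $S$ is the value of a cell that touches exactly one of $S_1,S_2$. So there are at least $\nu(S)-c(S)$ such one-sided cells.

Arrange $2\ell$ copies of $T$ in a circle, each carrying the matchings $\mu_f$. Complete each $\mu_f$ to a perfect matching as follows. If $(t,f)$ is free with label in $S_1$, match the copies of $t$ in positions $2l$ and $2l+1$, for every $l$. If its label is in $S_2$, match those in positions $2l+1$ and $2l+2$. The union of the completed matchings is connected. A cell touching nothing yields $2\ell$ components at its vertex, and a one-sided cell yields $\ell$. Lemma~\ref{lem:match}, with $h=\ell m$, gives
\[
\nu(H)\ell m-2\ell a-\ell(\nu(S)-c(S))\ge c(H)(\ell m-1).
\]
Divide by $\ell$ and let $\ell\to\infty$. We obtain $2a+m(c(H)-\nu(H))\le c(S)-\nu(S)$, which says that $n^a\omega(H)^m\le\omega(S)$.
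\end{proof}

\subsection{Making the Array Bounded}

Take the arrays above independently for all isomorphism classes $H$. For $\bm b=(b_H)$ with $\|\bm b\|_\infty\le1$, put
\[
X_e=\sum_H(N^H_e+b_H\Phi^H_e)+\eta\,G^0_e .
\]
Here the $G^0_e$ are further independent standard Gaussian variables. By Eqn.~\ref{eq:var}, we can choose $\eta\ge1$, continuously in $\bm b$, so that the variance of $X_e$ is a constant $v_0$ depending only on $k$.

\begin{lemma}\label{lem:clip}
There is a smooth, compactly supported function $\psi$, depending only on $k$, such that, uniformly in $\bm b$ and in $|S|\le k$,
\[
\E\prod_{e\in S}\psi(X_e)=\E\prod_{e\in S}X_e+O(n^{-k-1}).
\]
\end{lemma}

\begin{proof}
For each $H$ choose an edge $f_1\ne f_0$, and condition on all the matrices $\mathbf G^f$ with $f\ne f_0,f_1$. The vector $(X_e)_{e\in S}$ is then Gaussian. Its conditional mean $\bm\mu$ has independent $N(0,v_1)$ entries, for a constant $v_1<v_0$. Write its conditional covariance as $(v_0-v_1)\I+\bm\Xi$. The entries of $\bm\Xi$ are polynomials of degree at most $2k$ in Gaussian variables, and $\E\bm\Xi_{ee}=0$. We first show that
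\begin{equation}\label{eq:xi}
\E\bm\Xi_{ee'}^2=O(1/n).
\end{equation}

Fix $H$. Let $a_e$ and $w_e$ be the matrices of coefficients of $\mathbf G^{f_1}$ in $N^H_e$ and $\Phi^H_e$. Then $H$ contributes $\langle a_e+b_Hw_e,\,a_{e'}+b_Hw_{e'}\rangle$ to the conditional covariance, and $\langle a_e,a_{e'}\rangle=2\cdot1\{e=e'\}$. It suffices to show that this contribution is within $O(n^{-1/2})$, in $L^2$, of a constant that is zero for $e\ne e'$. If $c(H)\le1$, this follows from the equivalence of norms, because $\E\|w_e\|_F^2=O(1/n)$ by Eqn.~\ref{eq:var}.

Let $c(H)=2$, and call the vertices outside $f_0$ \emph{inner}. They induce a connected graph, and every edge other than $f_0$ has an inner end. Specifying an entry of $w_{e'}$ fixes the image of an inner end of $f_1$. Hence
\[
\E\langle a_e,w_{e'}\rangle^2=O(\omega(H)^2n^{\nu(H)-3})=O(1/n).
\]
Every vertex lies on an edge other than $f_0$, so $\E\langle w_e,w_{e'}\rangle=\E\Phi^H_e\Phi^H_{e'}=0$ for $e\ne e'$. Finally, expand the variance of $\langle w_e,w_{e'}\rangle$ over four injections $\phi_1,\dots,\phi_4$. Each term assigns a pairing of $\{1,2,3,4\}$ to every edge $f\ne f_0$, and paired injections agree on the ends of $f$. The edge $f_1$ has the pairing $12|34$, and some other edge has a different one. By connectedness, some inner vertex meets two different pairings, so all four injections agree there. At each other inner vertex they take at most two values. The variance is therefore $O(\omega(H)^4n^{2(\nu(H)-2)-1})=O(1/n)$. This proves Eqn.~\ref{eq:xi}.

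Put $J=2k+2$. Choose a smooth, compactly supported $\psi$ such that
\begin{equation}\label{eq:psi}
\E[\psi(\xi)\xi^l]=\E[\xi^{l+1}]\quad\text{for }0\le l\le J^2,\qquad\xi\sim N(0,v_0).
\end{equation}
This is possible because no nonzero polynomial is orthogonal to all test functions, so these linear functionals of $\psi$ are linearly independent.

Let $g(z)=\prod_{e\in S}\psi(z_e)-\prod_{e\in S}z_e$. For $0\le t\le1$, let $X^t$ be conditionally Gaussian with mean $\bm\mu$ and covariance $(v_0-v_1)\I+t\bm\Xi$. By the heat equation,
\[
\frac{d^l}{dt^l}\E g(X^t)=\E(\mathcal L^lg)(X^t),\qquad\mathcal L=\frac12\sum_{e,e'}\bm\Xi_{ee'}\partial_e\partial_{e'} .
\]
The derivatives of $g$ of order $2J$ are bounded. By Eqn.~\ref{eq:xi} and the equivalence of norms, the $J$th derivative in $t$ is $O(n^{-J/2})=O(n^{-k-1})$.

It remains to show that the derivatives of order $l<J$ vanish at $t=0$. Each is a sum of terms $\E[P\,\partial^\alpha g(X^0)]$, where $|\alpha|=2l$ and $P$ is a polynomial of degree at most $2kl$ in the conditioned Gaussian variables. The vector $X^0$ is jointly Gaussian with those variables, and its entries are independent $N(0,v_0)$. So $\E[P\mid X^0]$ is a polynomial in $X^0$ of degree at most $2kl$. Gaussian integration by parts turns the term into $\E[P'(X^0)g(X^0)]$, where $\deg P'\le(2k+2)l\le J^2$. This vanishes, monomial by monomial, by Eqn.~\ref{eq:psi}. Taylor's theorem completes the proof.
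\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
The law of $X$ is invariant under permutations of the nodes. So for $S\cong H$ we may define
\[
\Upsilon_H(\bm b)=\frac{\kappa_{\psi(X)}(S)}{|\mathrm{Aut}\,H|\,\omega(H)},
\]
which is continuous in $\bm b$. The moments in Lemma~\ref{lem:clip} are bounded, so the cumulants of $\psi(X)$ and $X$ differ by $O(n^{-k-1})$. Also $\omega(H)\ge n^{-k}$. By Lemma~\ref{lem:gadget} and the additivity of cumulants, there is $C\ge1$ with
\[
\|\Upsilon(\bm b)-\bm b\|_\infty\le C(\|\bm b\|_\infty^2+1/n).
\]
Let $\gamma=1/(4C)$. If $\|\bm y\|_\infty\le\gamma/2$ and $n$ is large, then $\bm b\mapsto\bm y+\bm b-\Upsilon(\bm b)$ maps the cube $\|\bm b\|_\infty\le\gamma$ into itself. Brouwer's fixed point theorem gives $\bm b$ with $\Upsilon(\bm b)=\bm y$.

Put $B=1+2\|\psi\|_\infty$ and $\delta=\gamma/(2B^k)$. Apply the preceding step with $y_H=B^{|H|}g_H/(|\mathrm{Aut}\,H|\,\omega(H))$, where $|H|$ is the number of edges of $H$. The array $Z_e=(\psi(X_e)-\E\psi(X_e))/B$ has the required properties.
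\end{proof}

\end{document}
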